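# Evaluation Bounds for Each Mapping in Equilibrium, Variational Inequality and Common Fixed Point Problems of Strict Pseudocontractions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often each mapping must be evaluated in order to approximate a common solution of an equilibrium problem, a variational inequality and the fixed point equations of a family of strict pseudocontractions. With a fixed resolvent parameter, the data become nonexpansive mappings $V_i$ of an infinite-dimensional Hilbert space. Suppose that they have a common fixed point of norm at most $R$, and that we seek $x$ with $\|x-V_ix\|\le r_i$ for all $i$. We prove that every method, even a randomized one, needs at least $N_i-1$ evaluations of $V_i$ in the worst case, where
$$N_i=\frac{R^2}{r_i\min\{R,\ r_i+\inf_{j\ne i}r_j\}}.$$
For a fixed finite number of mappings, one deterministic method attains all these bounds at once up to a factor $1+o(1)$ as $\max_i r_i/R\to0$, uniformly in the ratios of the tolerances. For a countable family in which only finitely many $r_i$ are below $2R$, the budgets $40N_i$ suffice.

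## 1. Introduction

Let $H$ be an infinite-dimensional real Hilbert space, and let $P_C$ be the metric projection onto a nonempty closed convex set $C\subset H$. Given $\kappa\in[0,1)$, one calls $S:C\to C$ a *$\kappa$-strict pseudocontraction* [2] when
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C. \tag{1.1}$$
The case $\kappa=0$ is that of nonexpansive mappings. An operator $B:C\to H$ is *$\xi$-inverse strongly monotone*, with $\xi>0$, when $\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2$ on $C$.

Consider $\kappa_i$-strict pseudocontractions $S_i$, such an operator $B$, and a bifunction $\phi:C\times C\to\mathbb R$. We are concerned with the set
$$\Omega=EP(\phi)\cap VI(C,B)\cap\bigcap_{i\ge1}F(S_i). \tag{1.2}$$
Here $F(S_i)$ is the fixed point set of $S_i$. A point $x\in C$ lies in $EP(\phi)$ if $\phi(x,y)\ge0$ for all $y\in C$, and in $VI(C,B)$ if $\langle Bx,y-x\rangle\ge0$ for all $y\in C$.

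In 2006, Marino and Xu [5] proved strong convergence of a viscosity iteration for one nonexpansive mapping, using a contraction $f$ and a strongly positive operator $A$. In 2012, Wang [1] proposed the following extension for (1.2), in which $T_\lambda$ is the resolvent of $\phi$:
$$\begin{aligned}
K_n&=\alpha_nx_n+(1-\alpha_n)W_nP_C(I-\mu_nB)T_{\lambda_n}x_n,\\
x_{n+1}&=\varepsilon_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\varepsilon_nA\big)K_n.
\end{aligned} \tag{1.3}$$
The numbers $\alpha_n,\beta_n,\varepsilon_n$ lie in $(0,1)$, and $W_n=U_{n,1}$ is the mapping of Shimoji and Takahashi [6]:
$$U_{n,n+1}=I,\qquad U_{n,i}=t_i\big(\theta_iI+(1-\theta_i)S_i\big)U_{n,i+1}+(1-t_i)I, \tag{1.4}$$
where $\theta_i\in[\kappa_i,1)$ and $0<t_i\le b<1$. The main theorem of [1] asserts strong convergence and gives no rate. Recently, Sulaver [7] obtained rates for a related scheme under an additional error bound.

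For one nonexpansive mapping $V$, the best rate without an error bound is known. Consider Halpern's iteration [8]
$$u_{k+1}=\frac1{k+1}u_1+\frac k{k+1}Vu_k. \tag{1.5}$$
After an $O(1/k)$ estimate of Sabach and Shtern [9] for a scheme of this type, Lieder [10] and Kim [11] proved that
$$\|u_k-Vu_k\|\le\frac{2\|u_1-p\|}{k},\qquad p\in F(V). \tag{1.6}$$
Park and Ryu [12] showed that no deterministic method improves on (1.6).

With several mappings, the evaluations may have very different costs and the constants $\kappa_i$ may be very different. It is then natural to count the evaluations separately, as Lan [13] does in composite convex minimization. For the oracle complexity of finding a zero of a finite sum of operators, see Zhou [14]. These works do not treat the individual residuals of a common fixed point problem.

In this paper we give lower and upper bounds for each separate count. Lemma 2.5 turns the data of (1.2) into nonexpansive mappings $V_i$. Given tolerances $r_i\in(0,\infty]$ for the residuals $\|x-V_ix\|$, and a bound $R$ for the norm of some solution, put
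$$r_i^*=\inf_{j\ne i}r_j,\qquad N_i=\frac{R^2}{r_i\min\{R,\ r_i+r_i^*\}}. \tag{1.7}$$

* Every method needs $N_i-1$ evaluations of $V_i$, even if it is randomized and knows all the other mappings (Theorem 3.1).
* For $m$ mappings with $m^6\max_ir_i/R\to0$, one method uses at most $(1+o(1))N_i$ evaluations of $V_i$ for every $i$ (Theorem 3.2). So, to leading order, the separate worst-case counts cannot be traded against one another.
* For a countable family with finitely many $r_i<2R$, the budgets $40N_i$ suffice (Theorem 3.3).

In particular, however the parameters of (1.3) are chosen, at most one of the $S_i$ can have a worst-case residual of order $o(n^{-1/2})$. If one has the order $1/n$ of (1.6), then no other worst-case residual tends to zero.

The lower bound uses hidden orthogonal directions, as in Nemirovsky and Yudin [15], and a threshold against randomized methods, as in Woodworth and Srebro [16]. Theorem 3.2 applies (1.5) to a mapping built from Peaceman–Rachford reflections [17], coupled in the manner of wave digital filters [18]. Theorem 3.3 uses Haugazeau's outer approximations; see [19]. We count only evaluations of the data. Projections onto $C$ and auxiliary finite-dimensional convex problems are free.

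## 2. Preliminaries

For a nonexpansive mapping $V:H\to H$, write $J=(I+V)/2$ and $D=(I-V)/2$. Both are nonexpansive. The symbols $J_i,D_i$ refer in the same way to $V_i$. The first lemma follows by expanding squares.

**Lemma 2.1.** *The following hold in $H$.*

(i) $\|w\|^2-\|2x-w\|^2=4\langle w-x,x\rangle$.

(ii) *If $\bar z$ is the mean of finitely many points $z_l$ with positive weights $m_l$, then*
$$\sum m_l\|z_l\|^2=\Big(\sum m_l\Big)\|\bar z\|^2+\sum m_l\|z_l-\bar z\|^2.$$

(iii) $4\langle Ds-Ds',Js-Js'\rangle=\|s-s'\|^2-\|Vs-Vs'\|^2\ge0$.

We need the estimate behind (1.6) for comparison points that are not fixed, so we include its proof.

**Lemma 2.2** (cf. [10, 11]). *Let $V$ be nonexpansive, let $\{u_k\}$ satisfy (1.5), and put $e_k=u_k-Vu_k$. For every $v\in H$,*
$$\|u_k-v\|^2-\|Vu_k-v\|^2\le2\|e_k\|\|u_1-v\|-k\|e_k\|^2\le\frac{\|u_1-v\|^2}{k}. \tag{2.1}$$
*If moreover $\|Vu_j-v\|\le\|u_j-v\|$ for $j\le k$, then*
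$$\|u_k-v\|\le\|u_1-v\|,\qquad \|e_k\|\le\frac{2\|u_1-v\|}{k}. \tag{2.2}$$

*Proof.* Translate so that $u_1=0$, and put $h_j=(j-1)\|e_j\|^2+2\langle e_j,u_j\rangle$. Nonexpansiveness gives
$$\|e_{j+1}-e_j\|^2\le2\langle e_{j+1}-e_j,u_{j+1}-u_j\rangle.$$
We have $u_{j+1}-u_j=-u_{j+1}/j-e_j=-(u_j+je_j)/(j+1)$. Pairing the first expression with $e_{j+1}$ and the second with $e_j$ gives $h_{j+1}/j\le h_j/(j+1)$. Since $h_1=0$, it follows that $h_k\le0$.

The left side of (2.1) equals $2\langle e_k,u_k-v\rangle-\|e_k\|^2$, so (2.1) follows. Under the additional hypothesis this left side is nonnegative, which bounds $\|e_k\|$. The bound on $\|u_k-v\|$ follows by induction from (1.5). □

**Lemma 2.3** (cf. [20]). *For finitely many points $s_l$, let $x_l=Js_l$ and $a_l=Ds_l$ have arithmetic means $\bar x$ and $\bar a$. Let $E$ be the mean of $\langle a_l-\bar a,x_l-\bar x\rangle$. Then $E\ge0$ and*
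$$\langle Ds-\bar a,Js-\bar x\rangle\ge-E,\qquad s\in H. \tag{2.3}$$

*Proof.* Average the inequalities $\langle a_l-a_{l'},x_l-x_{l'}\rangle\ge0$ and $\langle Ds-a_l,Js-x_l\rangle\ge0$, which come from Lemma 2.1(iii). □

The bifunction is subject to the usual conditions:

(A1) $\phi(x,x)=0$;

(A2) $\phi(x,y)+\phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;

(A4) each $\phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.4** (see [3, 4]). *Under (A1)–(A4), for each $\lambda>0$ and $x\in H$ exactly one point $z=T_\lambda x\in C$ satisfies*
$$\phi(z,y)+\lambda^{-1}\langle y-z,z-x\rangle\ge0,\qquad y\in C.$$
*The mapping $2T_\lambda-I$ is nonexpansive, and $F(T_\lambda)=EP(\phi)$.*

**Lemma 2.5.** *Fix $\lambda>0$ and put*
$$V_{-1}=2T_\lambda-I,\qquad V_0=P_C(I-2\xi B)P_C,\qquad V_i=\big(\kappa_iI+(1-\kappa_i)S_i\big)P_C\quad(i\ge1). \tag{2.4}$$

(i) *These mappings are nonexpansive on $H$, and their common fixed point set is $\Omega$. For $i\ge1$,*
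$$(1-\kappa_i)\|P_Cx-S_iP_Cx\|\le\|x-V_ix\|,$$
*with equality if $C=H$.*

(ii) *Let $C=H$, and let $\lambda,\xi,\kappa_i$ be prescribed. Any nonexpansive $V$ for which $I+V$ is a homeomorphism of $H$ can occur in any position of (2.4).*

*Proof.* By expanding squares, (1.1) is equivalent to nonexpansiveness of $\kappa I+(1-\kappa)S$. Likewise, $\xi$-inverse strong monotonicity is equivalent to nonexpansiveness of $I-2\xi B$. For $i\ge0$ the range of $V_i$ lies in $C$. Hence $F(V_0)=VI(C,B)$, $F(V_i)=F(S_i)$ for $i\ge1$, and $\|P_Cx-V_ix\|\le\|x-V_ix\|$. Together with Lemma 2.4, this proves (i).

For (ii), take $S_i=(V-\kappa_iI)/(1-\kappa_i)$ or $B=(I-V)/(2\xi)$. For the remaining position, $G=(J^{-1}-I)/\lambda$ is continuous, and it is monotone by Lemma 2.1(iii). So $\phi(x,y)=\langle Gx,y-x\rangle$ satisfies (A1)–(A4), and its resolvent $T_\lambda$ is $J$. □

**Definition 2.6.** A *system of radius $R$* is a finite or countable family of at least two nonexpansive mappings $V_i:H\to H$ having a common fixed point $p$ with $\|p\|\le R$.

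A *deterministic method* knows $R$ and the tolerances $r_i$. It repeatedly chooses an index $i$ and a point $s\in H$, in any way depending on earlier answers, and receives $V_is$. After finitely many evaluations it returns a point $x$. It *succeeds* if $\|x-V_ix\|\le r_i$ for all $i$. It has *budgets* $n_i$ if it never evaluates $V_i$ more than $n_i$ times. A *randomized method* is a random choice among deterministic methods with the same budgets.

For (2.4), one evaluation costs one value of $T_\lambda$, $B$ or $S_i$. When evaluations of the resolvent are counted, $\lambda$ is fixed.

## 3. Main Results

We begin with the lower bound. The numbers $N_i$ are those of (1.7).

**Theorem 3.1.** *Suppose that a randomized method evaluates $V_i$ at most $n_i$ times and succeeds with probability at least $\pi_0>0$ on every system of radius $R$. Then*
$$n_i\ge N_i-1. \tag{3.1}$$
*This remains true if all mappings other than $V_i$ are disclosed in advance, and if success is required only on systems (2.4) with $C=H$ and prescribed constants.*

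*Proof.* By scaling, let $R=1$. We may assume that $n=n_i$ and $r_i$ are finite. Fix $j\ne i$, $\tau\in(0,1)$ and $\vartheta\in[0,\pi/2]$, and put $\rho=(n+1)^{-1/2}$.

*Step 1. We construct the systems.* Take an integer $d>(n+1)/(\tau^2\pi_0)$. Take an orthonormal set consisting of a vector $e$ and $n+1$ disjoint groups of $d$ vectors. Choose $v_0,\dots,v_n$ independently and uniformly, one from each group. Let $\hat s$ denote the projection of $s$ onto the closed unit ball of $e^\perp$. Put
$$\chi(t)=(1-\tau)\min\{\rho,\max\{t-\tau,0\}\},\qquad p_0=\rho,\qquad p_{l+1}=\chi(p_l).$$
Then $0\le p_l\le\rho$, and $p_{n+1}\to\rho$ as $\tau\to0$. Define
$$\begin{aligned}
Us&=\rho v_0+\sum_{l=0}^{n-1}\chi(\langle\hat s,v_l\rangle)v_{l+1},\\
V_is&=Us+\Big[(1-\tau)\langle s,e\rangle\cos\vartheta+\big(\chi(\langle\hat s,v_n\rangle)-p_{n+1}\big)\sin\vartheta\Big]e,\\
V_js&=s-(2-\tau)\langle s,e\rangle e.
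\end{aligned} \tag{3.2}$$
Let all other mappings be the identity. The Cauchy–Schwarz and Bessel inequalities give
$$\|V_is-V_is'\|^2\le(1-\tau)^2\big(\|\hat s-\hat s'\|^2+\langle s-s',e\rangle^2\big)\le(1-\tau)^2\|s-s'\|^2.$$
So $V_i$ is a contraction. The mapping $V_j$ is nonexpansive, and $I+V_j$ is invertible. Thus Lemma 2.5(ii) applies to every member of the family. All members fix $p=\sum_{l=0}^np_lv_l$, and $\|p\|\le1$. Only $V_i$ depends on the choice of the $v_l$.

*Step 2. We show that the last direction remains hidden.* By averaging over our finitely many systems, some deterministic realization of the method succeeds on a fraction at least $\pi_0$ of them. Fix this realization. After adding unused evaluations, let $s_0,\dots,s_{n-1}$ be its queries to $V_i$, and let $s_n$ be its output.

Call $k$ *good* if $\langle\hat s_k,v_l\rangle\le\tau$ for all $l\ge k$. If $k$ is good, the formula for $V_is_k$ involves only $s_k$ and $v_0,\dots,v_k$. Hence, on the event that $0,\dots,k-1$ are good, $s_k$ is determined by $v_0,\dots,v_{k-1}$.

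A vector of norm at most one has at most $\tau^{-2}$ coordinates exceeding $\tau$. Conditioning on $v_0,\dots,v_{k-1}$, we see that $k$ is the first index that is not good with probability at most $1/(\tau^2d)$. These probabilities sum to less than $\pi_0$. Therefore, on one of our systems, the output $x$ meets all tolerances and satisfies
$$\chi(\langle\hat x,v_n\rangle)=0. \tag{3.3}$$

*Step 3. We show that $(n+1)r_i(r_i+r_j)\ge1$.* We may assume that $r_j$ is finite. The tolerance for $V_j$ gives $|\langle x,e\rangle|\le r_j/(2-\tau)$. By (3.2) and (3.3),
$$r_i\ge\langle x-V_ix,e\rangle\ge p_{n+1}\sin\vartheta-\big(1-(1-\tau)\cos\vartheta\big)\frac{r_j}{2-\tau}.$$
Letting $\tau\to0$ gives $r_i+r_j/2\ge\rho\sin\vartheta+(r_j/2)\cos\vartheta$. The maximum of the right side over $\vartheta$ is $(\rho^2+r_j^2/4)^{1/2}$. Squaring proves the claim.

*Step 4. We show that $(n+1)r_i\ge1$.* The point $Ux$ lies in the unit ball of $e^\perp$, so it is the projection of $V_ix$ onto that ball. Hence $\|\hat x-Ux\|\le r_i$.

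Put $b_l=\langle\hat x,v_l\rangle$, $c_0=\rho$ and $c_{l+1}=\chi(b_l)$. Then $c_l=\langle Ux,v_l\rangle$ for $l\le n$, and $c_{n+1}=0$ by (3.3). Since $\chi$ is nonexpansive,
$$|p_{l+1}-c_{l+1}|\le|p_l-c_l|+|c_l-b_l|.$$
Summation gives $p_{n+1}\le\sum_{l=0}^n|c_l-b_l|\le\sqrt{n+1}\,r_i$. Letting $\tau\to0$ proves the claim.

Since $j\ne i$ was arbitrary, Steps 3 and 4 give (3.1). □

The next theorem attains all the bounds (3.1) together, with the same leading constant.

**Theorem 3.2.** *For every $\zeta>0$ there is $c_\zeta>0$ with the following property. If $m\ge2$ and*
$$\max_{1\le i\le m}r_i\le c_\zeta Rm^{-6},$$
*then some deterministic method succeeds on every system $V_1,\dots,V_m$ of radius $R$ with budgets*
$$n_i\le(1+\zeta)N_i,\qquad i=1,\dots,m. \tag{3.4}$$

The idea is to tie each mapping to a common centre by a link with slack about $r_i/2$. A stretched link dissipates energy at a rate proportional to its slack times its force. The forces nearly sum to zero, so the force in link $i$ is matched in the other links. This produces the factor $r_i+r_i^*$. All mappings act in turn on one point $y$, so they share a single supply of energy, which is close to $R^2$.

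*Proof.* Let $R=1$ and $r_1\le\dots\le r_m$. Choose $\eta\in(0,1)$ with
$$(1+\eta)(1+28\eta^{1/4})^2\le1+\zeta,$$
and take $c_\zeta=\eta^8/8100$. Put
$$\begin{gathered}
\delta_i=\frac{r_i}{2(1+28\eta^{1/4})},\qquad \sigma_i=\delta_i+\min_{1\le j\le m,\ j\ne i}\delta_j,\qquad \nu=\frac\eta{m+2},\qquad L=\Big\lceil\frac4{\nu\eta^2}\Big\rceil,\\
q_i=\Big\lceil\frac1{\delta_i}\Big\rceil,\qquad k_i=\Big\lceil\frac1{4Lq_i\delta_i\sigma_i}\Big\rceil,\qquad \omega_i=q_i(k_i+\nu).
\end{gathered}$$
Since $L\le9m/\eta^3$ and $\sigma_i\le r_m$, we have
$$m(m+3)\sqrt{\sigma_i}\le\frac\eta{4L},\qquad \omega_i\ge\frac1{4L\delta_i\sigma_i}. \tag{3.5}$$
For $i\ge2$ we also have $\sigma_1\le\sigma_i\le2\delta_i$ and $q_i\le4/\sigma_i$. Set $q_0=1$ and $\delta_0=0$. Let $P_i$ be the projection onto the closed ball of radius $\delta_i$ about the origin.

*Step 1. We define a mapping $\Psi:H\to H$.* Given $u\in H$, start with
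$$y=w_0=\dots=w_m=u.$$
These variables change at finitely many times in $[0,1]$. We call the whole process a *sweep*.

Between changes, let $c(t)$ be the unique minimizer of
$$c\longmapsto\sum_{i=0}^mq_i\|(I-P_i)(w_i-c)\|^2.$$
This function is differentiable, and it is strongly convex because $P_0=0$. Define
$$z_i(t)=c(t)+P_i(w_i-c(t)),\qquad g_i(t)=\nu q_i\big(w_i-z_i(t)\big).$$
Then $z_0=c$. The optimality condition and the form of $P_i$ give
$$\sum_{i=0}^mg_i=0,\qquad \|z_i-c\|\le\delta_i,\qquad \langle g_i,z_i-c\rangle=\delta_i\|g_i\|. \tag{3.6}$$

For each $i\ge1$, perform an *$i$-block* at the times $t=1/q_i,2/q_i,\dots,1$. Simultaneous blocks are performed in increasing order of $i$. A block starts from
$$w'=2q_i\int_{t-1/q_i}^tz_i-w_i,\qquad y_0=y,$$
and computes, for $l=1,\dots,k_i$,
$$s_l=\frac{k_iy_{l-1}+\nu w'}{k_i+\nu},\qquad x_l=J_is_l,\qquad a_l=s_l-x_l,\qquad y_l=2x_l-y_{l-1}. \tag{3.7}$$
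It ends with the replacements
$$w_i^{\rm new}=\frac2{k_i}\sum_{l=1}^{k_i}x_l-w',\qquad y^{\rm new}=\frac{y_{k_i}+\nu y_0}{1+\nu}. \tag{3.8}$$

After the last block, put $\bar c=\int_0^1c$ and replace $w_0$ by $2\bar c-u$. Denote the final values by $y^+,w_i^+$, and define
$$\Psi u=\frac{(1+\nu)y^++\nu\sum_{i=0}^mw_i^+}{1+\eta}. \tag{3.9}$$
This is a weighted mean, since $1+(m+2)\nu=1+\eta$.

A sweep evaluates $V_i$ exactly $q_ik_i$ times. We write $\operatorname{av}_i$ for the arithmetic mean over these evaluations, and put
$$\bar x_i=\operatorname{av}_ix,\qquad \bar a_i=\operatorname{av}_ia,\qquad G_i=\int_0^1g_i.$$

*Step 2. We prove an energy inequality and deduce that $\Psi$ is nonexpansive.* Consider the quantity $(1+\nu)\|y\|^2+\nu\sum_{i=0}^m\|w_i\|^2$. Its initial value is $(1+\eta)\|u\|^2$.

The variable $w_i$ is constant on the interval of length $1/q_i$ preceding an $i$-block, and $w'$ is the mean of $2z_i-w_i$ over that interval. By convexity and Lemma 2.1(i),
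$$\nu\|w_i\|^2-\nu\|w'\|^2\ge4\int_{t-1/q_i}^t\langle g_i,z_i\rangle.$$
The same inequality holds for the replacement of $w_0$. Within a block,
$$(y_{l-1}-x_l)+\frac\nu{k_i}(w'-x_l)=\Big(1+\frac\nu{k_i}\Big)a_l. \tag{3.10}$$
Therefore Lemma 2.1(i) gives
$$\|y_{l-1}\|^2-\|y_l\|^2+\frac\nu{k_i}\big(\|w'\|^2-\|2x_l-w'\|^2\big)=4\Big(1+\frac\nu{k_i}\Big)\langle a_l,x_l\rangle.$$
By Lemma 2.1(ii), the replacements (3.8) satisfy
$$\|w_i^{\rm new}\|^2\le\frac1{k_i}\sum_l\|2x_l-w'\|^2,$$
$$(1+\nu)\|y^{\rm new}\|^2=\|y_{k_i}\|^2+\nu\|y_0\|^2-\frac\nu{1+\nu}\|y_{k_i}-y_0\|^2.$$
Add these relations over the sweep, and apply Lemma 2.1(ii) to (3.9). We obtain
$$(1+\eta)\big(\|u\|^2-\|\Psi u\|^2\big)\ge4\sum_{i=1}^m\omega_i\operatorname{av}_i\langle a,x\rangle+4\int_0^1\sum_{i=0}^m\langle g_i,z_i\rangle+\frac\nu2Q, \tag{3.11}$$
where
$$Q=\sum_{\text{all blocks}}\|y_{k_i}-y_0\|^2+\|y^+-\Psi u\|^2+\sum_{i=0}^m\|w_i^+-\Psi u\|^2.$$

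The proof of (3.11) uses only the linear relations among the variables. It does not use how $x_l$ and $z_i$ were selected. So (3.11) also holds for the differences, written $\Delta$, between two sweeps. Now $\langle\Delta a,\Delta x\rangle\ge0$ by Lemma 2.1(iii). By (3.6) and firm nonexpansiveness of the $P_i$,
$$\sum_{i=0}^m\langle\Delta g_i,\Delta z_i\rangle=\sum_{i=0}^m\langle\Delta g_i,\Delta z_i-\Delta c\rangle\ge0. \tag{3.12}$$
Hence $\Psi$ is nonexpansive. A sweep starting at the common fixed point $p$ is constant, so $\Psi p=p$.

The linear relations are also preserved when a vector $v$ is subtracted from every variable other than $a_l$ and $g_i$. Using (3.6), we conclude that for every $v\in H$,
$$(1+\eta)\big(\|u-v\|^2-\|\Psi u-v\|^2\big)\ge4\sum_{i=1}^m\omega_i\operatorname{av}_i\langle a,x-v\rangle+4\sum_{i=1}^m\delta_i\|G_i\|+\frac\nu2Q. \tag{3.13}$$

*Step 3. We apply Halpern's iteration to $\Psi$.* Start (1.5) at $u_1=0$, and perform the sweeps at $u_1,\dots,u_L$. From now on all sweep variables refer to the last one, so $u=u_L$. Lemma 2.2 gives $\|u-p\|\le1$ and $\|u-\Psi u\|\le2/L\le\eta$.

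Take $v=p$ in (3.13). Since $\langle a,x-p\rangle\ge0$, inequality (2.1) gives
$$\sum_{i=1}^m\delta_i\|G_i\|\le\frac{1+\eta}{4L},\qquad Q\le\frac4{\nu L}\le\eta^2. \tag{3.14}$$
In particular,
$$\|y^+-u\|\le2\eta,\qquad \|w_i^+-u\|\le2\eta\quad(0\le i\le m). \tag{3.15}$$

Next take $v=\bar c$. The left side of (3.13) equals $(1+\eta)\langle u-\Psi u,\Psi u-w_0^+\rangle$, which is at most $4\eta/L$. Thus
$$\sum_{i=1}^m\omega_i\operatorname{av}_i\langle a,x-\bar c\rangle+\sum_{i=1}^m\delta_i\|G_i\|\le\frac\eta L. \tag{3.16}$$

*Step 4. We claim that, for $1\le i\le m$,*
$$\|\bar x_i-\bar c\|\le(1+\eta)\delta_i,\qquad \|\bar a_i\|\le(1+2\eta)\delta_i. \tag{3.17}$$
Summing the changes of $w_i$ gives
$$w_i^+-u=2q_i\Big(\bar x_i-\int_0^1z_i\Big).$$
The first inequality now follows from (3.6), (3.15) and $q_i\ge1/\delta_i$.

For the second, sum (3.10) over one block:
$$\Big(1+\frac\nu{k_i}\Big)\sum_la_l=\frac12(y_0-y_{k_i})+\frac\nu2(w'-w_i^{\rm new}).$$
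The integral of $g_i$ over the preceding interval is $\frac\nu2(w_i-w')$. Let $Y_i$ be the sum of $y_0-y_{k_i}$ over all $i$-blocks. Then
$$\omega_i\bar a_i+G_i=\frac12Y_i+\frac\nu2(u-w_i^+).$$
For $i\ge2$, we have $\|Y_i\|\le\sqrt{q_iQ}\le2\sigma_i^{-1/2}$. By (3.8), $\sum_iY_i=(1+\nu)(u-y^+)$, and hence $\|Y_1\|\le4+2(m-1)\sigma_1^{-1/2}$. In both cases,
$$\|\omega_i\bar a_i+G_i\|\le(m+2)\sigma_i^{-1/2}. \tag{3.18}$$

Moreover, $\sum_{j=0}^mG_j=0$ and $\|G_0\|=\frac\nu2\|u-w_0^+\|\le1$. So
$$\|G_i\|\le1+\sum_{j\ge1,\ j\ne i}\|G_j\|.$$
Multiplying by $\sigma_i-\delta_i$ and adding $\delta_i\|G_i\|$ gives
$$\sigma_i\|G_i\|\le\sigma_i+\sum_{j=1}^m\delta_j\|G_j\|.$$
By (3.14), (3.18) and (3.5),
$$\sigma_i\omega_i\|\bar a_i\|\le\frac{1+\eta}{4L}+(m+3)\sqrt{\sigma_i}\le\frac{1+2\eta}{4L}.$$
The lower bound for $\omega_i$ in (3.5) completes the proof of (3.17).

*Step 5. We estimate the residuals at $\bar c$.* Put
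$$E_i=\operatorname{av}_i\langle a-\bar a_i,x-\bar x_i\rangle,\qquad \Gamma_i=\operatorname{av}_i\langle a,x-\bar c\rangle+(1+\eta)\delta_i\|\bar a_i\|.$$
Since $\operatorname{av}_i\langle a,x-\bar c\rangle=E_i+\langle\bar a_i,\bar x_i-\bar c\rangle$, Lemma 2.3 and (3.17) give $0\le E_i\le\Gamma_i$. By (3.16), (3.18), (3.14) and (3.5),
$$\sum_{i=1}^m\omega_i\Gamma_i\le\frac\eta L+\eta\sum_{i=1}^m\delta_i\|G_i\|+2(m+2)\sum_{i=1}^m\sqrt{\sigma_i}\le\frac{2\eta}L.$$
Consequently,
$$0\le E_i\le\Gamma_i\le8\eta\delta_i\sigma_i. \tag{3.19}$$

Apply (2.3) at $s=\bar c$. With $h=D_i\bar c$, it reads $\langle h-\bar a_i,\ h-(\bar c-\bar x_i)\rangle\le E_i$. Expanding and using (3.17), we get
$$\big(\|h\|-\|\bar a_i\|\big)\big(\|h\|-(1+\eta)\delta_i\big)\le\Gamma_i.$$
Therefore
$$\|D_i\bar c\|\le(1+2\eta)\delta_i+\sqrt{8\eta\delta_i\sigma_i}. \tag{3.20}$$
For $i\ge2$, this is at most $(1+6\sqrt\eta)\delta_i$. If $\delta_1\ge\sqrt\eta\,\sigma_1$, then for $i=1$ it is at most $(1+5\eta^{1/4})\delta_1$. In that case we return $\tilde x=\bar c$.

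*Step 6. We treat the case $\delta_1<\sqrt\eta\,\sigma_1$.* We use a constructive form of the Brøndsted–Rockafellar argument for (2.3); compare [20]. Put $\tilde Vs=V_1s+2\bar a_1$ and $\tilde u_1=\bar x_1+\bar a_1$. Then $\tilde V$ is nonexpansive, and (2.3) becomes
$$\|\tilde Vs-\tilde u_1\|^2\le\|s-\tilde u_1\|^2+4E_1,\qquad s\in H. \tag{3.21}$$
Run (1.5) for $\tilde V$ from $\tilde u_1$, and return $\tilde x=\tilde u_k$, where $k=\lceil\sigma_1/\delta_1\rceil$. This takes $k-1\le\sigma_1/\delta_1$ further evaluations of $V_1$.

By (2.1) with $v=\tilde u_1$, and by (3.21) and (3.19),
$$4\|D_1\tilde x-\bar a_1\|^2=\|\tilde x-\tilde V\tilde x\|^2\le\frac{4E_1}k\le32\eta\delta_1^2.$$
Hence $\|D_1\tilde x\|\le(1+5\sqrt\eta)\delta_1$.

Induction with (3.21) gives $\|\tilde x-\tilde u_1\|^2\le4E_1(k-1)\le32\eta\sigma_1^2$. Also $\|\tilde u_1-\bar c\|\le5\delta_1$ by (3.17). Thus
$$\|\tilde x-\bar c\|\le11\sqrt\eta\,\sigma_1\le22\sqrt\eta\,\delta_i\qquad(i\ge2).$$
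Since $D_i$ is nonexpansive, $\|D_i\tilde x\|\le(1+28\sqrt\eta)\delta_i$ for $i\ge2$.

*Step 7. We count the evaluations.* In both cases,
$$\|\tilde x-V_i\tilde x\|=2\|D_i\tilde x\|\le2(1+28\eta^{1/4})\delta_i=r_i.$$
By (3.5), the number of evaluations of $V_i$ is at most
$$Lq_ik_i+\frac{\sigma_i}{\delta_i}\le\frac{1+8L\sigma_i+4\sigma_i^2}{4\delta_i\sigma_i}\le\frac{1+\eta}{4\delta_i\sigma_i}\le(1+\zeta)N_i.$$
This proves the theorem. For later use, note that $\|\bar c-u\|\le\eta$ by (3.15). Hence $\|\tilde x-p\|\le1+\eta+11\sigma_1\le5/2$. □

With a larger absolute constant, the restrictions on the size of the family and on the smallness of the tolerances can be removed.

**Theorem 3.3.** *Suppose that $\mathcal I_0=\{i:r_i<2R\}$ is finite. Then some deterministic method succeeds on every system of radius $R$, with $n_i\le40N_i$ for $i\in\mathcal I_0$ and $n_i=0$ otherwise.*

*Proof.* If $\mathcal I_0$ is empty, return $0$. Otherwise relabel so that $r_1$ is the least tolerance. Put
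$$s=\min\{r_1^*,2R\},\qquad k=\Big\lceil\frac s{2r_1}\Big\rceil,\qquad d_1=\frac s4,\qquad d_i=\frac{r_i}4\quad(i\in\mathcal I_0\setminus\{1\}).$$
Then $d_1\le d_i\le R/2$ for $i\in\mathcal I_0$. Also $k\le s/r_1$, because $s\ge r_1$.

*Step 1. We describe the method.* Each evaluation $V_iz$ supplies the set
$$\{v:\|V_iz-v\|\le\|z-v\|\}.$$
This set is a closed half-space or all of $H$, and it contains $p$. Let $v$ be the point of least norm in the intersection of all sets supplied so far. Initially $v=0$.

A *visit* to $i$ first records $z_i=v$. If $i\ne1$, it evaluates $V_iz_i$. If $i=1$, it runs (1.5) for $V_1$ from $u_1=z_1$, evaluating $V_1$ at $u_1,\dots,u_k$. The point $v$ is then updated.

As long as some $i\in\mathcal I_0$ is unvisited or satisfies $\|v-z_i\|>d_i$, visit the first such index. When there is none, return the point $x=u_k$ from the last visit to $1$.

*Step 2. We count the visits.* If $v'$ is a later value of $v$, or $v'=p$, the projection inequality gives
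$$\|v'-v\|^2\le\|v'\|^2-\|v\|^2.$$
Hence $\|v\|\le R$ and $\|v-p\|\le R$ throughout. Between the starts of two visits to $i$, the number $\|v\|^2$ increases by more than $d_i^2$. So $i$ is visited at most $1+R^2/d_i^2\le5R^2/(4d_i^2)$ times. The method therefore stops, and
$$n_1\le\frac{20R^2}{sr_1}\le40N_1,\qquad n_i\le\frac{20R^2}{r_i^2}\le40N_i\quad(i\in\mathcal I_0\setminus\{1\}).$$

*Step 3. We check the tolerances.* The final $v$ lies in every supplied set. By (2.2),
$$\|x-v\|\le d_1,\qquad \|x-V_1x\|\le\frac{2d_1}k\le r_1.$$
For $i\in\mathcal I_0\setminus\{1\}$,
$$\|x-V_ix\|\le\|x-v\|+\|v-V_iz_i\|+\|z_i-x\|\le2d_1+2d_i\le r_i.$$
Finally, (2.2) with the comparison point $p$ gives $\|x-p\|\le\|z_1-p\|\le R$. Thus every remaining residual is at most $2R$. □

We now draw three consequences. The first shows that, in an infinite family too, the constant in (3.1) is asymptotically optimal for any fixed number of indices.

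**Corollary 3.4.** *Suppose that only finitely many $r_j$ are below $6R$. Let $\mathcal K$ be a set of $m-1\ge1$ indices with $r_i+r_i^*\le c_\zeta Rm^{-6}$ for $i\in\mathcal K$. Then some deterministic method with a finite total budget succeeds on every system of radius $R$ and has $n_i\le(1+2\zeta)N_i$ for $i\in\mathcal K$.*

*Proof.* Let $\mathcal J=\{j\notin\mathcal K:r_j<6R\}$. Let $U$ be the arithmetic mean of the $V_j$ with $j\in\mathcal J$, taking $U=I$ if $\mathcal J$ is empty. For $\Lambda>0$, the mapping
$$V_*=2J_*-I,\qquad J_*=\big(I+\Lambda(I-U)\big)^{-1},$$
is nonexpansive and fixes $p$.

Let $\bar r$ be the least of $c_\zeta Rm^{-6}$ and the $r_j$ with $j\in\mathcal J$. Then $\bar r\ge r_i^*$ for $i\in\mathcal K$. Choose $\tau\in(0,1)$ with $(1+\zeta)(1-\tau)^{-2}\le1+2\zeta$. Apply Theorem 3.2 to $V_*$ and the $V_i$, $i\in\mathcal K$, with tolerances $(1-\tau)\bar r$ and $(1-\tau)r_i$. The budgets for $i\in\mathcal K$ are as claimed.

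The output $x$ satisfies $\|x-p\|\le5R/2$, so all residuals are at most $5R$. For $j\in\mathcal J$ and $z=J_*x$,
$$\|x-V_jx\|\le\|x-V_*x\|+\|z-V_jz\|,$$
and
$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\|z-V_jz\|^2\le2\langle z-Uz,z-p\rangle=\frac2\Lambda\langle x-z,z-p\rangle\le\frac{\|x-p\|^2}{2\Lambda}.$$
For large $\Lambda$, all tolerances are therefore met with a positive margin independent of the system.

It remains to approximate $V_*$. In the method of Theorem 3.2, the order of evaluations is fixed in advance. Each query and the output are fixed Lipschitz functions of the earlier answers. For the centre this follows from (3.12), which gives $\sum q_i\|\Delta z_i\|^2\le\sum q_i\|\Delta w_i\|^2$. Hence the queries stay in a ball independent of the system, and sufficiently small errors in the values of $V_*$ preserve success. Finally, $J_*s$ is the fixed point of the contraction $z\mapsto(s+\Lambda Uz)/(1+\Lambda)$. A fixed finite number of Picard steps gives the required accuracy. □

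**Corollary 3.5.** *Fix $m\ge2$ and $\kappa_1,\dots,\kappa_m\in[0,1)$. Let $S_i:C\to C$ be $\kappa_i$-strict pseudocontractions with a common fixed point of norm at most $R$. As $r/R\to0$, a point $x\in C$ with $\max_i\|x-S_ix\|\le r$ can be found using*
$$\frac{(1+o(1))R^2}{r^2(1-\kappa_i)\big(2-\kappa_i-\max_{j\ne i}\kappa_j\big)} \tag{3.22}$$
*evaluations of $S_i$, simultaneously for all $i$. For $C=H$, no method has a smaller worst-case leading constant for any one index.*

*Proof.* Apply Lemma 2.5 and Theorems 3.1 and 3.2 with $r_i=(1-\kappa_i)r$. □

**Corollary 3.6.** *In (1.3), let $C=H$ and $x_1=0$, and fix $A$, $f$ and all parameters. Let $\rho_i(n)$ be the supremum of $(1-\kappa_i)\|x_n-S_ix_n\|$ over all data for which $\Omega$ contains a point of norm at most $R$. Then $\rho_i(n)\ge R/n$, and*
$$\rho_i(n)\rho_j(n)\ge\frac{R^2}{2n}\qquad(i\ne j). \tag{3.23}$$
*The same holds for every deterministic scheme that evaluates each $S_i$ at most once per iteration.*

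*Proof.* Computing $x_n$ takes at most $n-1$ evaluations of each $S_i$. Apply Theorem 3.1 with tolerances decreasing to $\rho_i(n)$ and $\rho_j(n)$, all other tolerances being infinite. The systems in its proof then have $\phi=0$ and $B=0$, so variable $\lambda_n$ and $\mu_n$ play no role. We obtain $\rho_i\ge R/n$ and $\rho_i(\rho_i+\rho_j)\ge R^2/n$. Ordering the indices so that $\rho_i\le\rho_j$ gives (3.23). □

**Remark 3.7.** Scheme (1.3) can exceed the optimal budgets by a factor exponential in the index. The cause is the product $t_1\cdots t_i$, whose effect is also studied in [7]. Take $C=H$, $A=I$, $x_1=0$, and let $f$, $B$ and $\phi$ vanish. Let $S_i\equiv p$, where $\|p\|=R$ and $\kappa_i=0$, and let all other $S_j$ be the identity. Then $x_n=0$ for $n\le i$, and
$$W_nx=x+t_1\cdots t_i(1-\theta_i)(p-x)\qquad(n\ge i).$$
It follows that $\|x_{n+1}\|\le\|x_n\|+b^i\|p-x_n\|$. Reaching $\|x_n-S_ix_n\|\le R/2$ therefore takes at least $b^{-i}/3$ evaluations of $S_i$. For $r_i=R/2$, the method of Theorem 3.3 uses at most $160$.

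**Remark 3.8.** We have not proved that the budgets $(1+o(1))N_i$ can be attained for all indices at once when the number of mappings grows arbitrarily fast. In that range, Theorems 3.1 and 3.3 determine the simultaneous budgets only up to the factor $40$ and an additive constant.
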